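# Bounding the Error of Adaptive Quadrature in Mixed Models using One Taylor Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Stringer and Bilodeau (2022) that $k$-point adaptive quadrature approximates the log-marginal likelihood of a generalized linear mixed model with error of order $\sum_i m_i^{-\lfloor (k+2)/3\rfloor}$, where $m_i$ are the group sizes. The original argument rests on a convergence theorem whose proof occupies about twenty-five pages. We replace it by one Taylor expansion in a scalar variable. The proof gives both the pointwise and the uniform statements, in every dimension, and needs fewer derivatives when $k\geq3$. We also show that the tail hypothesis must be read as a condition on the conditional likelihood, as in the work from which it was taken. With the joint density in its place, the theorem has a counterexample.

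## 1 Introduction

In a generalized linear mixed model (GLMM; Breslow and Clayton, 1993), the observations within a group share an unobserved random effect. The likelihood therefore contains one integral for each group, and these integrals rarely have a closed form. Adaptive Gauss–Hermite quadrature (AQ; Naylor and Smith, 1982) replaces each by a finite sum, with nodes placed according to the mode and curvature of the integrand.

The accuracy of AQ for large samples was studied by Liu and Pierce (1994) and by Jin and Andersson (2020), who obtained the exponent $\lfloor (k+2)/3\rfloor$ for a class of deterministic integrands. Bilodeau et al. (2024) proved this rate for integrands that depend on data, with full control of the remainders. Stringer and Bilodeau (2022, Theorem 2) applied that result to each group of a GLMM, and stated a version that is uniform in the model parameters. All of the analytic difficulty is thus in the cited result, and checking uniformity requires following the constants through its proof.

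This paper makes two contributions. The main one is a direct proof of the GLMM error bound (Theorem 1). It goes through a deterministic inequality (Lemma 1), which is proved from the product rule and Taylor's theorem in one variable. Uniformity in the parameters is then immediate. The second is a clarification of the tail hypothesis (Proposition 1), which is not needed for the proof of Theorem 1.

The argument can be summarized as follows:

> For a group of size $m$, the coefficient of $m^{-j/2}$ in the rescaled integrand is a Gaussian times a polynomial with the parity of $j$ and degree at most $3j$. The rule integrates it exactly unless $j$ is even and $3j\geq 2k$. The first such $j$ is $2\lfloor (k+2)/3\rfloor$.

Section 4 credits the ingredients and compares the argument with earlier ones. The assumptions are in Appendix A and the proofs in Appendix B.

## 2 Preliminaries

### 2.1 Generalized Linear Mixed Models

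There are $M$ groups, of sizes $m_1,\dots,m_M$, and $n=\sum_i m_i$. Given covariates $x_{ij}$ and $v_{ij}$ and a link function $h$, the model is

$$
y_{ij}\mid\mu_{ij}\overset{\text{ind.}}{\sim}F_i(\mu_{ij}),\qquad h(\mu_{ij})=x_{ij}^{\mathrm T}\beta+v_{ij}^{\mathrm T}U_i,\qquad U_i\overset{\text{ind.}}{\sim}G_i .
$$

Each $G_i$ is a distribution on $\mathbb R^p$ with mean zero and finite, positive definite covariance. The parameter $\theta=(\beta,\sigma)\in\Theta$ includes any dispersion parameters $\sigma$. Writing $f_i$ and $g_i$ for the densities of $F_i$ and $G_i$, define the conditional and joint log-likelihoods of group $i$ by

$$
\ell_i^{c}(U;\theta)=\sum_{j=1}^{m_i}\log f_i(y_{ij};\theta,U),\qquad \ell_i(U;\theta)=\ell_i^{c}(U;\theta)+\log g_i(U;\sigma).
$$

The marginal likelihood is $\pi(y;\theta)=\prod_i\pi_i(y_i;\theta)$, where $\pi_i(y_i;\theta)=\int e^{\ell_i(U;\theta)}\,\mathrm dU$. The data have distribution $P_n^*$, which need not belong to the model. We write $\|\cdot\|$ for the Euclidean norm and $\mathcal B_\delta(x)$ for the open ball of radius $\delta$ about $x$.

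### 2.2 Gauss–Hermite Quadrature

A quadrature rule consists of a finite set $\mathcal Q\subset\mathbb R^p$ and real weights $\omega(z)$, $z\in\mathcal Q$. Its error on an integrable function $F$ is the linear functional

$$
\mathcal E(F)=\sum_{z\in\mathcal Q}\omega(z)F(z)-\int_{\mathbb R^p}F(z)\,\mathrm dz .
$$

Let $\phi(z)=e^{-\|z\|^2/2}$. The only property of a $k$-point rule that we use is

$$
\mathcal E(\phi P)=0\quad\text{for every polynomial $P$ that is odd or has total degree at most $2k-1$.}\tag{1}
$$

This holds for every rule that is symmetric under $z\mapsto-z$ and exact to degree $2k-1$, which is the class treated by Bilodeau et al. (2024). It includes the product Gauss–Hermite rule, and the symmetric sparse and nested rules of the same degree. Weights may be negative. Throughout, $k$ and the rule are fixed, and

$$
r=\lfloor (k+2)/3\rfloor .
$$

### 2.3 Adaptive Gauss–Hermite Quadrature

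Let $\widehat U_i^\theta$ maximize $\ell_i(\cdot\,;\theta)$. Let $L_i^\theta$ be the lower Cholesky factor of $\{-\partial_U^2\ell_i(\widehat U_i^\theta;\theta)\}^{-1}$, and $|L_i^\theta|$ its determinant. The AQ approximations are

$$
\widetilde\pi_i^{\texttt{AQ}}(y_i;\theta)=|L_i^\theta|\sum_{z\in\mathcal Q}\omega(z)\exp\{\ell_i(\widehat U_i^\theta+L_i^\theta z;\theta)\},\qquad
\widetilde\pi^{\texttt{AQ}}(y;\theta)=\prod_{i=1}^M\widetilde\pi_i^{\texttt{AQ}}(y_i;\theta).\tag{2}
$$

## 3 Theoretical Guarantees

### 3.1 Approximation Error for a Single Integral

We begin with an inequality that involves neither data nor parameters.

**Lemma 1.** *Fix $\delta,D>0$ and $0<\underline\eta\leq\overline\eta$. There exist $C$ and $m_0$, depending only on these numbers, $p$, $k$ and the rule, such that the following holds for all $m\geq m_0$.*

*Let $B\subset\mathbb R^p$ be an open ball of radius $\delta$, and let $\widehat U$ lie within $\delta/2$ of its centre. Let $\ell:B\to\mathbb R$ be $2r+2$ times differentiable with $\partial\ell(\widehat U)=0$, and suppose that on $B$,*

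$$
m\underline\eta\,I_p\preceq-\partial^2\ell\preceq m\overline\eta\,I_p,\qquad |\partial^\alpha\ell|\leq mD\quad(3\leq|\alpha|\leq2r+2).
$$

*Let $L$ be the lower Cholesky factor of $\{-\partial^2\ell(\widehat U)\}^{-1}$, and set*

$$
J=\int_Be^{\ell(U)}\,\mathrm dU,\qquad \widetilde J=|L|\sum_{z\in\mathcal Q}\omega(z)\,e^{\ell(\widehat U+Lz)} .
$$

*Then every node $\widehat U+Lz$ lies in $B$, and*

$$
|\widetilde J/J-1|\leq Cm^{-r},\qquad J\geq(m\overline\eta)^{-p/2}e^{\ell(\widehat U)} .
$$

### 3.2 Approximation Error in GLMMs

Adding a bound on the integral outside the ball gives the main result.

**Theorem 1** (Stringer and Bilodeau, 2022, Theorem 2). *Fix $M,k\in\mathbb N$ and a ball $\mathcal B_{\delta_\Theta}(\theta^*)\subseteq\Theta$.*

*(a) If the assumptions of Appendix A hold at a point $\theta\in\mathcal B_{\delta_\Theta}(\theta^*)$, then for some $C_\theta>0$,*

$$
\lim_{m_1,\dots,m_M\to\infty}P_n^*\left(\left|\log\widetilde\pi^{\texttt{AQ}}(y;\theta)-\log\pi(y;\theta)\right|<C_\theta\sum_{i=1}^Mm_i^{-\lfloor (k+2)/3\rfloor}\right)=1 .
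$$

*(b) If they hold uniformly on $\mathcal B_{\delta_\Theta}(\theta^*)$, then for some $C>0$,*

$$
\lim_{m_1,\dots,m_M\to\infty}P_n^*\left(\sup_{\theta\in\mathcal B_{\delta_\Theta}(\theta^*)}\left|\log\widetilde\pi^{\texttt{AQ}}(y;\theta)-\log\pi(y;\theta)\right|<C\sum_{i=1}^Mm_i^{-\lfloor (k+2)/3\rfloor}\right)=1 .
$$

**Remark 1.** Stringer and Bilodeau (2022) leave the number of derivatives implicit. The theorem they invoke requires $\max(4,2k)$. We use $2r+2$, which is never larger, and is smaller for every $k\geq3$. For example, $k=11$ needs 10 derivatives in place of 22. ◁

**Remark 2.** We scale the assumptions for group $i$ by $m_i$, as the original proof does, whereas the original assumptions are displayed with $n$. Our proof uses $m_i$ only as the number $m$ in Lemma 1 and in the tail bound. With the scale $n$ it gives the bound $CMn^{-r}\leq C\sum_im_i^{-r}$, so both readings are covered. ◁

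### 3.3 The Tail Assumption

Assumption 3 requires the conditional log-likelihood $\ell_i^c$ to be small outside a ball $B_i^\theta$. This is its form in the Bayesian setting of Bilodeau et al. (2024), where it concerns the likelihood without the prior; see also the restatement in Bilodeau et al. (2022, Appendix A). Stringer and Bilodeau (2022) present their assumptions as uniform versions of those, and their proof takes $f_i$ as the likelihood and $g_i$ as the prior. Their display of Assumption 3, however, uses the symbol for the joint log-likelihood $\ell_i$. Call that variant Assumption 3′.

The two differ, because a bound on the height of the joint density does not bound its integral over an unbounded set. The relevant quantity is

$$
\tau_i(\theta)=\int_{\mathbb R^p\setminus B_i^\theta}e^{\ell_i(U;\theta)}\,\mathrm dU\Big/\int_{B_i^\theta}e^{\ell_i(U;\theta)}\,\mathrm dU .
$$

**Proposition 1.** *Suppose that Assumptions 1, 2 and 4 hold uniformly on $K=\mathcal B_{\delta_\Theta}(\theta^*)$.*

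*(a) The conclusion of Theorem 1(b) holds if and only if, for some $C'$, we have $\sup_{\theta\in K}\sum_i\tau_i(\theta)\leq C'\sum_im_i^{-r}$ with probability tending to one.*

*(b) The conclusion holds under Assumption 3′ if there are $\gamma,\kappa>0$ such that, for each $i$, $\sup_{\theta\in K}\int e^{\gamma\|U\|}g_i(U;\sigma)\,\mathrm dU<\infty$ and $\sup_{\theta\in K}\sup_U\ell_i^c(U;\theta)\leq m_i^\kappa$ with probability tending to one.*

*(c) Assumptions 3′ and 5 alone do not suffice. There is a GLMM satisfying all five assumptions as displayed by Stringer and Bilodeau (2022), with any number of derivatives, in which the error tends to infinity for every $k$.*

By (c), the original statement has to be understood with Assumption 3 or some other control of the tail. By (a), our argument identifies exactly what control is needed. By (b), either reading suffices in standard models, such as those with discrete responses and Gaussian random effects of bounded covariance.

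## 4 Comparison to Previous Proofs

The closest work is Bilodeau et al. (2024, Theorem 1), whose proof is the simplest complete one that we know of for data-dependent integrands. It occupies Appendices B and C of their arXiv version. The domain is divided into a neighbourhood of the mode of radius of order $\sqrt{\log(m)/m}$, an annulus, and the exterior of a fixed ball. On the first region, a multivariate expansion of order $2k$ leads to seven terms that are bounded separately. We take from that work the assumptions, and the observation that symmetry and polynomial exactness are all that is needed of the rule. The final summation over groups is as in Stringer and Bilodeau (2022). A later version of their paper appeared as Bilodeau et al. (2026); our comparisons, including Subsection 3.3, concern only the 2022 text.

Three features shorten the argument.

1. We expand the whole integrand in the scalar $m^{-1/2}$. The terms arrive sorted by size, and only their degree and parity are needed.
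2. We stop the expansion just before the first term on which the rule can fail. Every retained term has zero error, and the single remainder is bounded in absolute value.
3. The remainder has a Gaussian envelope on the whole fixed ball. No shrinking neighbourhood or annulus is needed.

The ingredients have precedents. The polynomial structure of the terms in Laplace's method is classical (de Bruijn, 1981, Chapter 4). Finding the rate by asking which terms the rule integrates exactly is the approach of Liu and Pierce (1994) and Jin and Andersson (2020). As Bilodeau et al. (2024, Section 3.3) point out, those papers do not bound the remainders explicitly or allow the integrand to depend on data. Taylor expansion in the small parameter is used by Katsevich (2024) to derive the Laplace expansion in high dimensions, also with $2r+2$ derivatives for a remainder of order $m^{-r}$. The treatment of the exterior of the ball is standard (see Kass et al., 1990).

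Our contribution is to combine these ideas in one pointwise inequality, Eq. (6), which controls the integral and the quadrature sum together. No result from these works is assumed.

## 5 Discussion

We have derived the error rate of AQ in GLMMs from an elementary deterministic inequality. Probability enters only through the event on which the hypotheses of that inequality hold. Its constants depend on the model only through the bounds in Appendix A, so the pointwise and uniform statements have the same proof. They also do not depend on $M$. The same bound therefore holds for a growing number of groups, provided the assumptions hold for all groups simultaneously, with common constants.

## A Uniform Assumptions

The assumptions *hold uniformly on* $K\subseteq\Theta$ if there are positive constants $\delta,D,\underline\eta,\overline\eta,b,c_1$ and points $U_{i,\theta}^*\in\mathbb R^p$ with the following property. For each $i$, with $P_n^*$-probability tending to one, the statements below are true for all $\theta\in K$, where $B_i^\theta=\mathcal B_\delta(U_{i,\theta}^*)$. The assumptions *hold at* $\theta$ if they hold uniformly on $\{\theta\}$.

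**Assumption 1.** On $B_i^\theta$, the function $\ell_i(\cdot\,;\theta)$ is $2r+2$ times differentiable, and $|\partial_U^\alpha\ell_i|\leq m_iD$ for $0\leq|\alpha|\leq2r+2$.

**Assumption 2.** On $B_i^\theta$, $\;m_i\underline\eta\,I_p\preceq-\partial_U^2\ell_i\preceq m_i\overline\eta\,I_p$.

**Assumption 3.** If $\|U-U_{i,\theta}^*\|>\delta$, then $\ell_i^c(U;\theta)-\ell_i^c(U_{i,\theta}^*;\theta)\leq-m_ib$.

**Assumption 4.** $\|\widehat U_i^\theta-U_{i,\theta}^*\|\leq\delta/2$.

**Assumption 5.** $g_i(U_{i,\theta}^*;\sigma)\geq c_1$.

Each is implied by the assumption with the same number in Stringer and Bilodeau (2022), read as in Remarks 1 and 2 and Subsection 3.3. In particular, their Assumption 4 gives convergence of the mode at the square-root rate, and their Assumption 5 bounds $g_i$ above and below on the whole ball. Assumption 3′ is Assumption 3 with $\ell_i$ in place of $\ell_i^c$.

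## B Proofs

### Proof of Lemma 1

Here $C$ denotes constants that depend only on the quantities listed in the lemma.

**Rescaling.** Put $\varepsilon=m^{-1/2}$ and $A=\sqrt m\,L$. The singular values of $A$ lie in $[\overline\eta^{-1/2},\underline\eta^{-1/2}]$. Define

$$
\psi(x)=\frac{\ell(\widehat U+Ax)-\ell(\widehat U)}{m}\qquad\text{on}\qquad V=\{x:\widehat U+Ax\in B\}.
$$

The set $V$ is open and convex, and contains $\mathcal B_\rho(0)$ for $\rho=\delta\underline\eta^{1/2}/2$. We have $\psi(0)=0$, $\partial\psi(0)=0$ and $\partial^2\psi(0)=-I_p$. On $V$, we have $\partial^2\psi\preceq-aI_p$ with $a=\underline\eta/\overline\eta$, and the derivatives of $\psi$ of orders $3,\dots,2r+2$ are bounded by $C$.

For $s\in\mathbb R$ and $z\in\mathbb R^p$ with $sz\in V$, let

$$
\lambda(s,z)=\int_0^1(1-t)\,\partial^2\psi(tsz)[z,z]\,\mathrm dt ,
$$

which equals $\psi(sz)/s^2$ when $s\neq0$. Then

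$$
\lambda(0,z)=-\tfrac12\|z\|^2,\qquad\lambda(\varepsilon,z)=\ell(\widehat U+Lz)-\ell(\widehat U),\qquad\lambda(s,z)\leq-\tfrac a2\|z\|^2.\tag{3}
$$

Thus $e^{\lambda(s,z)}$ passes from $\phi(z)$ at $s=0$ to the rescaled integrand at $s=\varepsilon$.

**Expansion.** For $1\leq j\leq2r$, the bounds on the derivatives of $\psi$ allow differentiation under the integral:

$$
\partial_s^j\lambda(s,z)=\int_0^1(1-t)\,t^j\,\partial^{j+2}\psi(tsz)[z,\dots,z]\,\mathrm dt .
$$

This is at most $C\|z\|^{j+2}$ in absolute value, and at $s=0$ it is a homogeneous polynomial in $z$ of degree $j+2$.

By the product rule, $\partial_s^je^\lambda$ is $e^\lambda$ times a sum of at most $j!$ products $\partial_s^{j_1}\lambda\cdots\partial_s^{j_l}\lambda$, where $j_1,\dots,j_l\geq1$ sum to $j$. Such a product is bounded by $C\|z\|^{j+2l}$, and at $s=0$ it is a homogeneous polynomial of degree $j+2l$. Since $l\leq j$, we obtain for $0\leq j\leq2r$ that

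$$
\partial_s^je^{\lambda(s,z)}\big|_{s=0}=\phi(z)P_j(z),\quad\text{where $P_j$ is a polynomial with the parity of $j$ and degree at most $3j$,}\tag{4}
$$

and, using Eq. (3), that

$$
\big|\partial_s^je^{\lambda(s,z)}\big|\leq C(1+\|z\|)^{3j}e^{-a\|z\|^2/2}\qquad\text{whenever }sz\in V.\tag{5}
$$

Let $q(z)=e^{\lambda(\varepsilon,z)}$ if $\varepsilon z\in V$, and $q(z)=0$ otherwise. Then for every $z\in\mathbb R^p$,

$$
\Big|\,q(z)-\sum_{j=0}^{2r-1}\frac{\varepsilon^j}{j!}\,\phi(z)P_j(z)\Big|\leq C\varepsilon^{2r}(1+\|z\|)^{6r}e^{-a\|z\|^2/2}.\tag{6}
$$

Indeed, if $\varepsilon z\in V$, then $sz\in V$ for all $s\in[0,\varepsilon]$, and Eq. (6) is Taylor's theorem in $s$, with the Lagrange remainder bounded by Eq. (5). Otherwise $q(z)=0$ and $\varepsilon\|z\|\geq\rho$. In that case $\varepsilon^j\leq\varepsilon^{2r}(\|z\|/\rho)^{2r-j}$, so each term of the sum obeys the stated bound, by Eq. (5) at $s=0$.

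**Exactness.** Let $j\leq2r-1$. If $j$ is odd, then $P_j$ is odd. If $j$ is even, then $\deg P_j\leq6r-6\leq2k-2$, because $3r\leq k+2$. In both cases $\mathcal E(\phi P_j)=0$ by Eq. (1). The right side of Eq. (6) is $\varepsilon^{2r}$ times a fixed integrable function, and the rule has finitely many nodes. Hence

$$
|\mathcal E(q)|\leq C\varepsilon^{2r}=Cm^{-r}.
$$

Integrating Eq. (6), and using $P_0=1$ and Eq. (5), also gives $|\int q-(2\pi)^{p/2}|\leq C\varepsilon$. Choose $m_0$ so that $m\geq m_0$ implies $\int q\geq1$ and $\varepsilon\|z\|<\rho$ for all $z\in\mathcal Q$. The nodes then lie in $B$, and the substitution $U=\widehat U+Lz$ gives

$$
J=|L|\,e^{\ell(\widehat U)}\int q,\qquad\widetilde J-J=|L|\,e^{\ell(\widehat U)}\,\mathcal E(q).
$$

Since $|L|\geq(m\overline\eta)^{-p/2}$, both inequalities follow. □

### Proof of Theorem 1

Take $K=\{\theta\}$ for (a), and $K=\mathcal B_{\delta_\Theta}(\theta^*)$ for (b). Since $M$ is fixed, with probability tending to one the statements of Appendix A are true for all $i$ and all $\theta\in K$. Work on this event. Fix $i$ and $\theta$, and drop them from $\ell$, $\ell^c$, $g$, $m$, $B$, $\widehat U$ and $U^*$.

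By Assumption 4, the maximizer $\widehat U$ is interior to $B$, so $\partial\ell(\widehat U)=0$. With Assumptions 1 and 2, Lemma 1 applies. In its notation,

$$
\log\widetilde\pi_i^{\texttt{AQ}}(y_i;\theta)-\log\pi_i(y_i;\theta)=\log(\widetilde J/J)-\log\{1+\tau_i(\theta)\}.\tag{7}
$$

Once $m\geq m_0$ and $Cm^{-r}\leq1/2$, we have $\widetilde J>0$ and $|\log(\widetilde J/J)|\leq2Cm^{-r}$.

For $\|U-U^*\|>\delta$, Assumptions 3 and 5 and the inequality $\ell(U^*)\leq\ell(\widehat U)$ give

$$
e^{\ell(U)}\leq e^{-mb}\,e^{\ell^c(U^*)}g(U)\leq c_1^{-1}e^{-mb}\,e^{\ell(\widehat U)}g(U).
$$

Since $g$ integrates to one, the lower bound on $J$ yields

$$
0\leq\tau_i(\theta)\leq c_1^{-1}(m\overline\eta)^{p/2}e^{-mb},
$$

which is less than $m^{-r}$ for large $m$. Thus Eq. (7) is less than $(2C+1)m_i^{-r}$ in absolute value for large $m_i$. Neither the constant nor the threshold on $m_i$ depends on $\theta\in K$ or on the data. Summing over $i$ completes the proof. □

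### Proof of Proposition 1

**(a)** Eq. (7) and the bound on $\log(\widetilde J/J)$ use only Assumptions 1, 2 and 4. With probability tending to one, the total error therefore differs from $-\sum_i\log\{1+\tau_i(\theta)\}$ by at most $2C\sum_im_i^{-r}$, for all $\theta\in K$. The claim follows because each $\tau_i\geq0$, $\sum_im_i^{-r}\to0$, and $\tau/2\leq\log(1+\tau)\leq\tau$ on $[0,1]$.

**(b)** Use the notation of the preceding proof, and put $R=e^{mb/(2p)}$. By Assumption 3′, the integral of $e^\ell$ over $\{\|U\|\leq R\}\setminus B$ is at most

$$
(2R)^pe^{-mb}e^{\ell(\widehat U)}=2^pe^{-mb/2}e^{\ell(\widehat U)}.
$$

By Markov's inequality, the integral over $\{\|U\|>R\}$ is at most a constant times $\exp(m^\kappa-\gamma R)$. Assumption 1 gives $\ell(\widehat U)\geq-mD$, so this is at most a constant times $\exp(m^\kappa+mD-\gamma R)\,e^{\ell(\widehat U)}$. Dividing by the lower bound on $J$ shows that $\tau_i(\theta)$ is exponentially small in $m$, uniformly on $K$. Now apply (a).

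**(c)** Take $M=p=1$, the identity link, and $x_{1j}=0$. Let $g(u)=(2/\pi)(1+u^2)^{-2}$, which has mean zero and variance one. Let $F_1(\mu)$ be Bernoulli with success probability $\zeta(\mu)$, where $\zeta$ is smooth, even and nonincreasing on $[0,\infty)$, with

$$
\zeta(0)=31/32,\qquad\zeta''(0)<0,\qquad\zeta(u)=1/2\quad\text{for }|u|\geq1.
$$

Nothing depends on $\theta$. Let the data be deterministic, with $(v_{1j},y_{1j})=(1,1)$ for odd $j$ and $(v_{1j},y_{1j})=(2^{-l},0)$ for $j=2l$. With $\nu=\lfloor n/2\rfloor$,

$$
e^{\ell(u)-\ell(0)}=\left\{\frac{\zeta(u)}{\zeta(0)}\right\}^{n-\nu}\frac{\Gamma(u)}{(1+u^2)^2},\qquad\Gamma(u)=\prod_{l=1}^{\nu}32\{1-\zeta(2^{-l}u)\}.\tag{8}
$$

Below, $c$ and $C$ are positive constants that do not depend on $n$ or $u$.

We check the assumptions with $U^*=0$. By summing geometric series, $\log\Gamma$ and each of its derivatives are bounded on $[-1,1]$, uniformly in $n$. Also $|\ell(0)|\leq Cn$ and $(\log\zeta)''(0)<0$. Hence, for a small $\delta$ and all large $n$, Assumption 2 holds, and so does Assumption 1 with any fixed number of derivatives. The density $g$ is bounded above and away from zero on the ball, as the original Assumption 5 requires.

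The $l$th factor of $\Gamma(u)$ is at most $\min(16,\,1+C2^{-l}|u|)$. At most $\log_2\max(1,|u|)$ indices have $2^l<|u|$, and the remaining factors have product at most $e^{2C}$. Therefore $\Gamma(u)\leq e^{2C}\max(1,|u|)^4$. For $|u|\geq\delta$, Eq. (8) is then at most a constant times $\{\zeta(\delta)/\zeta(0)\}^{n/2}$, which gives Assumption 3′ for large $n$. Since $\ell$ is even and strictly concave on the ball, its global maximizer is exactly $0$. This gives Assumption 4, also in its original form.

For $u\geq2^\nu$, we have $\zeta(u)/\zeta(0)=16/31$ and $\Gamma(u)=16^\nu$. Integrating Eq. (8) over this range gives

$$
\pi(y;\theta)\geq c\,(16/31)^\nu\,16^\nu\,8^{-\nu}\,e^{\ell(0)}=c\,(32/31)^\nu e^{\ell(0)}.
$$

On the other hand, for large $n$, Lemma 1 and Eq. (2) give

$$
0<\widetilde\pi^{\texttt{AQ}}(y;\theta)\leq|L|\,e^{\ell(0)}\sum_{z\in\mathcal Q}|\omega(z)|\leq Ce^{\ell(0)}.
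$$

Hence $\log\pi(y;\theta)-\log\widetilde\pi^{\texttt{AQ}}(y;\theta)\to\infty$. □
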